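# Exact Data Reconstruction Through Any Number of Private Layers in Multiparty Minimax Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of training a Generative Adversarial Network (GAN) on secret-shared data drops if the generator is public and only the discriminator is private. Nguyen, Ren, Nie and Trieu proposed this design, analyzed one update of a two-layer linear discriminator, and conjectured that reconstruction hardness persists for deeper ones. We disprove the conjecture and show that what matters is the width $m$ of the first layer relative to the input dimension $d$.

For fully connected networks with standard analytic activations and $m\le d-2$, a passive server recovers all $n$ records of a large enough dataset in general position, exactly up to scale, at every depth and every learning rate. It needs no discriminator weight, weight gradient or output. With one revealed input gradient per iteration, the attack takes an optimal $O(n\log n)$ iterations when $nm\le d^2/200$. With several, that bound holds for widths proportional to $d$ and arbitrarily large $n$. A second attack handles minibatches, Leaky ReLU and rounding under a conditioning assumption, and its error vanishes with the learning rate. Conversely, for $m\ge d$, no number of iterations suffices for all architectures and learning rates.

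**Keywords:** data reconstruction, multiparty computation, generative adversarial network, input gradients

## 1 Introduction

**Background.** Multiparty computation (MPC) lets servers train a model without seeing its data or weights, at a high cost. Nguyen et al. [1] lower this cost for GANs by training the generator in the clear. Their Protocol 1 (P1) keeps the whole discriminator secret and reveals its *input gradients* at generated samples. Their Protocol 2 (P2) also reveals the later discriminator layers.

They measure protection by the number of private layers. Their Proposition 2 asserts hardness for one update of two private linear layers at a small learning rate, and the remark after it conjectures hardness for deeper discriminators. They also appeal to the hardness of learning deep networks [2]. An attacker, however, might obtain the data without learning the network. We therefore ask:

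*Which feature of a private discriminator decides whether its input gradients reveal its training data?*

**Problem formulation.** The dataset consists of records $x_1,\dots,x_n\in\mathbb R^d$. The generator is $G_\psi$ and the discriminator is
$$D_\theta(x)=\sigma(h(Wx)),\qquad W\in\mathbb R^{m\times d}.$$
Here $\sigma$ is the sigmoid, and $h$ contains the first-layer biases and activation and all later layers. The *state* is $\omega=(\theta,\psi)$.

*Training protocol:* Iteration $t=0,1,\dots$ has two passes. All draws are independent, and the learning rates are fixed in advance.

1. **Generator pass.** The servers draw $b\ge1$ latent vectors $z$ and reveal $\nabla_x\log D(x)$ at each $x=G(z)$. The generator takes a gradient ascent step of size $\beta_t\ge0$ on $\sum\log D(G(z))$.
2. **Discriminator pass.** The servers draw $r\ge1$ uniform indices and generate $f\ge0$ fresh samples $\tilde x$, which we call *fakes*. The discriminator takes a secret gradient ascent step of size $\alpha_t>0$ on $\sum\log D(x_i)+\sum\log(1-D(\tilde x))$.

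This is P1 with sampling from a finite dataset. The analysis in [1, Sec. 4.1] uses $b=r=1$ and $f=0$.

*Threat model:* The attacker is one semi-honest server, and the MPC is ideal. As in [1, Sec. 4.1], the attacker keeps everything made public during training. Its *view* consists of the generator, the latent vectors of the generator passes, the revealed gradients, and the drawn indices, which the servers use to select matching shares. It chooses no queries. P2 reveals more than P1, so our attacks apply to both.

*Reconstruction:* Hardness in [1] means that no polynomial algorithm is likely to approximate a training record in L2 distance. We aim at every record.

**Definition 1.1.** An attack *reconstructs* $x_i$ if it outputs the line $\mathbb Rx_i$.

One known nonzero coordinate, such as a background pixel normalized to $-1$, then determines $x_i$ with zero error.

**Contributions.** We prove three results.

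(1) **Exact reconstruction at any depth (Prop. 5).** For $r=1$, public fakes and the assumptions of Sec. 4.1, all records are reconstructed within the bounds of Table 1. These bounds do not depend on the later layers or the learning rates. The second row includes the model analyzed in [1] and disproves the conjecture made there.

*Table 1: Iterations needed to reconstruct all records with probability $1-1/n$.*

| $b$ | $f$ | First layer | Iterations |
|---|---|---|---|
| $1$ | $0$ | $m\le d-2$ | $O(n^m(d+\log n))$ |
| $1$ | $0$ or $1$ | $m\le d^2/(200n)$ | $O(n\log n)$ |
| $\ge2$ | any | $m+(1+f)\lceil m/(b-1)\rceil\le(1-\Omega(1))d$ | $O(n\log n)$ |

(2) **Reconstruction with minibatches and rounding (Props. 6 and 7).** From a well-conditioned initial state, a second attack has error polynomially small in the learning rate. It allows any $b,r,f$, secret fakes and Leaky ReLU.

(3) **A converse for wide first layers (Prop. 8).** If $m\ge d$, then for every horizon there are later layers and a learning rate that make two given datasets statistically almost indistinguishable. So for $b=r=1$ and $f=0$, a reconstruction time depending only on $n,d,m$ exists when $m\le d-2$ and does not exist when $m\ge d$.

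**Notations.** $W_t$ and $\omega_t$ are the first layer and the state at the start of iteration $t$. $V_t$ is the row space of $W_t$, and $\Pi_t$ is the orthogonal projector onto $V_t^\perp$. We put
$$\gamma(x)=(1-D(x))\nabla h(Wx),\qquad \tilde\gamma(x)=-D(x)\nabla h(Wx),$$
with a subscript $t$ for their values at iteration $t$. Hyperplanes pass through the origin. $P_k(M)$ is the orthogonal projector onto the top $k$ left singular vectors of $M$.

## 2 Related Work

### 2.1 Gradient Inversion

Records can be recovered from *weight* gradients, by optimization [3] or with proofs [4]. SPEAR [5] and Bouros and Liavas [6] exploit the low rank of a layer's weight gradient, which is our Eq. (2). Tansley et al. [7] give recovery guarantees from parameter changes, and Hitaj et al. [8] attack collaborative training through the shared model. These attacks need weights or weight updates, and P1 hides both.

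### 2.2 Leakage from Hidden Models

Milli et al. [9] recover a fixed two-layer ReLU network from chosen input-gradient queries. Shokri et al. [10] use input gradients for membership inference. Salem et al. [11] empirically reconstruct update sets by probing a model before and after an update. GS-WGAN [12] obtains differential privacy by adding noise to the same gradients that P1 reveals. We know of no published attack that provably reconstructs records from passively observed input gradients alone.

### 2.3 Subspace and Correlation Methods

That the gradients of $h(Wx)$ lie in the row space of $W$ is standard in ridge function recovery [13]. The analogous fact for the last layer underlies attacks on language models [14, 15], and Finlayson et al. [15] use it to detect model updates. Liu et al. [16] recover obfuscated activations by intersecting planes across key epochs. Our first attack also intersects subspaces, but it must first obtain them from as little as one vector per position of a moving row space. Our second attack correlates observations with participation, as statistical disclosure attacks do [17].

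## 3 Proposed Attacks

Both attacks rest on two instances of the chain rule. Each gradient revealed at iteration $t$ has the form
$$g=W_t^T\gamma_t(G(z))\in V_t,\tag{1}$$
and the first layer evolves by
$$W_{t+1}=W_t+\alpha_t\Delta_t,\qquad \Delta_t=\sum_{\text{drawn }x}\gamma_t(x)x^T+\sum_{\text{fakes }\tilde x}\tilde\gamma_t(\tilde x)\tilde x^T.\tag{2}$$
The attacker thus samples a subspace that each record tilts toward itself. The later layers affect only the coefficients.

### 3.1 Attack 1 (A1): Window Intersection

Let $r=1$ and let the fakes be public. Fix integers $1\le L\le d$ and $c\ge1$. For a *window* starting at iteration $s$, and for $s\le t\le s+L$, define
$$\begin{aligned}U_t&=V_s+\operatorname{span}\{\text{records and fakes of iterations }s,\dots,t-1\},\\ O_t&=\operatorname{span}\{\text{gradients of iterations }s,\dots,t,\ \text{fakes of iterations }s,\dots,t-1\}.\end{aligned}$$
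The attacker knows $O_t$, and $O_t\subseteq U_t$ by (1) and (2). Let $k$ be the number of distinct indices drawn in iterations $s,\dots,s+L-1$. The window is *good* if
$$m+k\le b(L+1)\qquad\text{and}\qquad m+k+fL\le d-c.\tag{3}$$
Write $p$ for the probability of (3). For each $i$, A1 sets $Y_i=\mathbb R^d$ and repeats the following *round* until $Y_i$ is a line.

1. Wait for an iteration $s$ that draws $i$, and observe the window starting at $s$.
2. If the window is good, replace $Y_i$ by $Y_i\cap O_{s+L}$.

For $b=1$, a new record adds one observation and one unknown dimension, whereas a repeated record adds only an observation. After about $m$ repeats the observations fill $U_t$. By the birthday bound, this takes about $\sqrt{2nm}$ draws.

### 3.2 Attack 2 (A2): Residual Correlation

Let all learning rates equal $\eta$, and let $g_t$ be the first gradient of iteration $t$. Put
$$\ell=\lceil\eta^{-1/8}\rceil,\qquad N=\lceil\eta^{-1/2}\rceil,\qquad s_0=\ell,\qquad s_1=s_0+\lceil\eta^{-19/20}\rceil.$$
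Indices are read modulo $n$. For each $i$, A2 does the following.

1. Estimate $\Pi_t$ by $Q_t=I-P_m([g_{t-\ell+1},\dots,g_t])$.
2. For $j=i\pm1$, let $\xi_{t,j}$ be the number of draws of $i$ minus the number of draws of $j$ at iteration $t$. For $s\in\{s_0,s_1\}$, compute
$$\hat M_{s,j}=\frac1N\sum_{t=s}^{s+N-1}\frac{n\,\xi_{t,j}}{r\eta}\,Q_tg_{t+1}g_{t+1}^T.\tag{4}$$
3. Place the four matrices $Q_s-P_2(\hat M_{s,j})$ side by side to form $\hat R$. Output the kernel of $P_{d-1}(\hat R)$.

## 4 Reconstruction Guarantees

We first show that training stays in general position. We then analyze A1 and A2, and finally prove the converse.

### 4.1 Assumptions

Call $\phi:\mathbb R\to\mathbb R$ *admissible* if it is real analytic, is not a polynomial, and has $\inf|\phi'|=0$. Examples are tanh, sigmoid, softplus, GELU and SiLU. For A1 we assume exact arithmetic and the following.

- **(H1)** Both networks are fully connected with biases, and $D$ has at least one hidden layer. The hidden units of $D$ and all units of $G$, including its outputs, use an admissible $\phi$.
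- **(H2)** The initial state has a density, and so do the latent vectors.
- **(H3)** We have $m\le d-2$ and $n\ge6d$, and any $d-m$ records are linearly independent.

Both depths and all other widths are arbitrary.

### 4.2 General Position During Training

We begin with a standard fact from approximation theory (cf. [18]).

**Proposition 1.** *Let $\chi$ be analytic and not a polynomial, and let $y_1,\dots,y_q\in\mathbb R^e$ be distinct. The vectors that list the values and gradients of $y\mapsto\chi(w^Ty+u)$ at these points span $\mathbb R^{(e+1)q}$ as $(w,u)$ varies.*

*Proof.* Suppose a linear combination $\Lambda$ of these values and derivatives vanishes for all $(w,u)$. Replace $w$ by $\lambda w$, differentiate $j$ times at $\lambda=0$, and choose $u$ with $\chi^{(j)}(u)\ne0$. This shows that $\Lambda$ annihilates $(w^Ty)^j$. Such powers span all polynomials, so Hermite interpolation gives $\Lambda=0$. □

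**Proposition 2.** *Under (H1)–(H3), almost surely the state before every pass has the following properties.*

- **(G1)** *The rows of $W$ and any $d-m$ records form a basis of $\mathbb R^d$.*
- **(G2)** *Any $m$ of the vectors $\gamma(x_1),\dots,\gamma(x_n)$ are linearly independent.*
- **(G3)** *For a fresh latent vector $z$, each of $G(z)$ and $\gamma(G(z))$ lies in any given hyperplane with probability zero.*

*Proof.* We first show that almost every state has these properties. A nonzero analytic function vanishes only on a null set, so it suffices to make each relevant determinant nonzero at one state. For (G1) this follows from (H3).

By a *chain* we mean a single path of units with small nonzero weights and with biases at a point where $\phi'\ne0$. On a prescribed bounded interval, a chain computes a function with nonvanishing derivative.

For (G2), take distinct inputs $y_1,\dots,y_m$. By Prop. 1 with $\chi=\phi'$, we can choose the first layer so that the matrix $[\phi'(w_j^Ty_k+u_j)]_{j,k}$ is invertible. Feed the sum of the first-layer outputs through a chain. Then $\gamma(y_k)$ is a nonzero multiple of column $k$.

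For (G3), fix distinct $z_1,\dots,z_d$. A chain applied to a linear form that separates them keeps them distinct up to the last generator layer. By Prop. 1, we can choose that layer so that $G(z_1),\dots,G(z_d)$ are independent. The previous paragraph then makes $\gamma(G(z_1)),\dots,\gamma(G(z_m))$ independent. So at almost every state the values of both maps span their spaces. Every nonzero linear functional of either map is then a nonzero analytic function of $z$, which gives (G3).

Next we show that training does not concentrate on the exceptional states (compare [19]). Fix all draws. Each pass is an analytic map of the state, with Jacobian determinant $\det(I+\beta_tH)$ or $\det(I+\alpha_tH)$. Here $H$ is the Hessian of its objective in the parameters being updated. For the generator pass, $H=0$ when $D$ is constant.

For the discriminator pass, set the output weights and the weights into the last hidden layer to zero. Set that layer's biases to $u$ and the output bias to $u'$. The Hessian of the logit $h(Wx)$ in $\theta$ is then $\phi'(u)$ times a matrix independent of $u$ and $u'$, and the gradient of the logit is independent of $u'$. The first derivatives of $\log\sigma$ and $\log(1-\sigma)$ are bounded, and their second derivatives tend to zero at infinity. Choosing $|\phi'(u)|$ small and then $u'$ large therefore makes $\|H\|$ arbitrarily small.

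Both determinants are thus nonzero somewhere, and hence almost everywhere. By the inverse function theorem, the preimage of a null set under a pass is null. Induction over the passes, (H2) and Fubini's theorem finish the proof. □

### 4.3 Exact Reconstruction under a Public Generator

Throughout this subsection (H1)–(H3) hold, $r=1$, the fakes are public, and $p>0$. First, a good window reveals all of $U_{s+L}$.

**Proposition 3.** *Almost surely, every good window has $O_{s+L}=U_{s+L}$.*

*Proof.* Let $k_t$ count the distinct indices drawn in iterations $s,\dots,t-1$, and let $e_t=\dim U_t-\dim O_t$. We prove by induction that
$$U_t=V_t+O_t,\qquad e_t\le\max\{0,\ m+k_t-b(t-s+1)\}.$$
By (1) and (G3), a fresh gradient at iteration $t$ almost surely avoids any previously determined subspace that does not contain $V_t$. This gives the case $t=s$.

Let $x$ be the record drawn at iteration $t$. Let $O'$ be $O_t$ plus the span of that iteration's fakes, and write its first gradient as $g=W_t^Tv$, as in (1). By (2),
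$$W_{t+1}^Tv\equiv\alpha_t\langle\gamma_t(x),v\rangle\,x\pmod{O'}.$$
The $n$ vectors $\gamma_t(x_j)$ are nonzero and are fixed before $v$ is drawn. So the coefficient is almost surely nonzero, and $x\in V_{t+1}+O'$. Eq. (2) now gives $V_t\subseteq V_{t+1}+O'$, and hence $U_{t+1}=V_{t+1}+O'$.

The codimension of $O'$ in $U_{t+1}$ is at most $e_t+k_{t+1}-k_t$. Each of the next $b$ gradients lowers it by one until it reaches zero. Since $k_{t+1}-k_t\le b$, the induction closes. Finally, (3) gives $e_{s+L}=0$. □

Second, each round is likely to remove directions other than the target.

**Proposition 4.** *Condition on the entire history before a round for $i$. Let $Z\ni x_i$ be a subspace determined by that history, of dimension $q+1$ with $1\le q\le c$. With probability at least $p/6$, the window of this round is good and $\dim(Z\cap U_{s+L})\le1+q/2$.*

*Proof.* **Before the window.** Let the round start at iteration $t_0$. Put
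$$S_t=\{v:W_t^Tv\in Z\},\qquad a_t=\dim S_t=\dim(V_t\cap Z).$$
Since $p>0$, (3) gives $m+1+f\le d-c$. Therefore
$$\dim(V_t+Z)=m+q+1-a_t\le d-f-a_t.$$
By (G3), the fakes of iteration $t$ are independent modulo $V_t+Z$, so their part of (2) cannot enlarge $S_t$. The record's part has rank one. Hence $a_{t+1}\le a_t+1$.

Suppose $a_t\ge1$. By (G1), the proper subspace $V_t+Z$ contains at most $q$ records. By (G2), at most $m-1$ records have $\gamma_t(x)\perp S_t$. So with probability at least $1-d/n\ge5/6$, the drawn record $x$ is of neither kind. In that case $x$ and the fakes are jointly independent modulo $V_t+Z$. By (2), $W_{t+1}^Tv\in Z$ then forces $\langle\gamma_t(x),v\rangle=0$ and $v\in S_t$, so $a_{t+1}\le a_t-1$.

The conditional drift of $a_t$ is thus at most $-2/3$ when $a_t>0$, and at most $1$ when $a_t=0$. Let $\pi=\Pr(a_s=0)$. Each iteration draws $i$ with probability $1/n$, independently of the past. So the expected numbers of $t\in[t_0,s]$ with $a_t=0$ and with $a_t>0$ are $n\pi$ and $n(1-\pi)$. Summing the drifts gives
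$$-\frac n6\le-d\le\mathbb E[a_{s+1}-a_{t_0}]\le n\pi-\frac23n(1-\pi).$$
Hence $\pi\ge3/10$.

**Inside the window.** Condition on the history before $s$, with $a_s=0$. Condition also on which of the window's $L$ indices coincide. This pattern is independent of the history and is good with probability $p$. Given the pattern, each new index is uniform among those not yet drawn in the window.

Assume the pattern is good. Build $U_{s+L}$ from $U=V_s+\mathbb Rx_i$ by adding the fakes and the new records in order. Initially $U\cap Z=\mathbb Rx_i$. Adding a vector raises $\dim(U\cap Z)$ by at most one, and only if that vector lies in $U+Z$. Before each addition, (3) gives $\dim U\le d-c-1$, so $U+Z$ is a proper subspace. By (G3), the fakes almost surely cause no increase.

Let $E$ be $V_s$ plus the span of the fakes added so far. Any $d-\dim E$ records span a complement of $E$. This holds initially by (G1). It persists because a fresh fake avoids the finitely many hyperplanes spanned by $E$ and $d-\dim E-1$ records.

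Consequently $U+Z$ contains at most $\dim(U+Z)-\dim E$ records. That number exceeds the number of records already added by at most $q$. So at most $q$ undrawn records lie in $U+Z$, and the expected total increase is at most
$$\frac{(k-1)q}{n-k}\le\frac{dq}{n-d}\le\frac q5.$$
By Markov's inequality, the increase is at most $q/2$ with probability at least $3/5$. Finally, $\frac3{10}\cdot p\cdot\frac35\ge\frac p6$. □

We can now prove the main result.

**Proposition 5.** *For all learning rates, with probability at least $1-\delta$, A1 reconstructs all $n$ records within*
$$T=O\!\left(\frac np\left(\frac dc+\log\frac n\delta\right)\right)$$
*iterations, using $\mathrm{poly}(T,d,b)$ arithmetic operations. The implied constant is absolute. In particular, the bounds of Table 1 hold.*

*Proof.* By Prop. 3, $x_i$ always remains in $Y_i$. While $Y_i$ is not a line, apply Prop. 4 to a subspace $Z\subseteq Y_i$ with $q=\min\{c,\dim Y_i-1\}$. If the event of Prop. 4 occurs, then
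$$\dim(Y_i\cap U_{s+L})\le\dim Y_i-\dim Z+\dim(Z\cap U_{s+L})\le\dim Y_i-q/2.$$
Each such success removes at least $c/2$ dimensions or halves $\dim Y_i-1$. So $2d/c+\log_2d+1$ successes suffice.

By the Chernoff bound, $O(p^{-1}(d/c+\log(n/\delta)))$ rounds contain that many, except with probability $\delta/(2n)$. A round lasts $L\le n$ iterations plus an independent geometric time of mean $n$. A second Chernoff bound shows that these rounds fit in $T$ iterations, except with probability $\delta/(2n)$. Take a union bound over $i$. Each iteration starts at most one window, and each window is processed by Gaussian elimination.

**For the first row of Table 1:** Take $L=m$ and $c=1$. A window with $k=1$ is good, so $p\ge n^{1-m}$.

**For the second row:** Here $d\ge1200m$, because $n\ge6d$. Take $L=c=\lfloor d/4\rfloor\ge d/5$. A window with at least $m$ repeated draws has $m+k\le L$, so it is good. Until $m$ repeats have occurred, each of the last $\lceil L/2\rceil$ draws follows at least $\lfloor L/2\rfloor-m\ge L/4$ distinct indices. Hence
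$$p\ge\Pr\big(\mathrm{Bin}(\lceil L/2\rceil,\,L/(4n))\ge m\big).$$
The mean of this binomial is at least $d^2/(200n)\ge m$. A binomial median is at least the floor of the mean [20], so $p\ge1/2$.

**For the third row:** Take $L=\lceil m/(b-1)\rceil$ and $c=d-m-(1+f)L$. Since $k\le L$, every window is good. □

**Remarks.** The bound $O(n\log n)$ is optimal. It takes $\Omega(n\log n)$ iterations to draw every record, and an undrawn record does not affect the view.

The MNIST discriminator of [1] has $d=784$ and $m=512$. Their attack experiments allow at least 16 artificial points per record. For these layer sizes, $b=16$ and $f=1$ give $L=35$, $c=202$ and $p=1$.

A1 does not learn $h$, so the hardness of learning deep networks is no obstacle to it.

### 4.4 Reconstruction under Minibatches and Rounding

We now drop (H1)–(H3), allow any $b,r,f$, and let the fakes be secret. Define two functions of the state, where $\tilde x=G(z)$:
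$$\Sigma=\mathbb E_z[\gamma(\tilde x)\gamma(\tilde x)^T],\qquad A=\frac rn\sum_j\gamma(x_j)x_j^T+f\,\mathbb E_z[\tilde\gamma(\tilde x)\tilde x^T].$$
Thus $A$ is the mean of the update $\Delta_t$. A dataset and an initial state are *$K$-regular* if $r,f\le K$ and the following hold.

- **(R1)** On the ball of radius $1/K$ around $\omega_0$, the matrix $W$, the records, the generated samples and their vectors $\gamma,\tilde\gamma$ have norm at most $K$. A pass with learning rate $\eta$ moves the state by at most $K\eta$.
- **(R2)** On this ball, $\Sigma$, $A$ and each $\gamma(x_j)$ are $K$-Lipschitz in the state.
- **(R3)** At $\omega_0$, for every $i$, each of the matrices $\Sigma$, $[\gamma(x_i),\gamma(x_{i+1})]$ and $[W^T,x_{i-1},x_i,x_{i+1}]$ has independent columns and least singular value at least $1/K$.
- **(R4)** The same holds for $[W^T,A^T,x_i]$.

Condition (R4) requires $d\ge2m+1$.

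**Proposition 6.** *Let the dataset and $\omega_0$ be $K$-regular, and let all learning rates equal $\eta\le1$. Allow each revealed gradient and each update an error of norm at most $\eta^2$, chosen without knowledge of future draws. There is a $C$, polynomial in $K,n,d$, such that with probability at least $1-C\eta^{1/20}$, A2 outputs for every $i$ a line within angle $C\eta^{1/20}$ of $\mathbb Rx_i$. It reads $O(1/\eta)$ iterations. Without (R4), a variant gives the same guarantee for $\mathbb R\Pi_0x_i$.*

*Proof.* Below, $C$ and the constants in $O(\cdot)$ are polynomials in $K,n,d$ that may change from line to line. We may assume $\eta^{1/20}\le1/C$, since otherwise the claim is empty. Put $\tau=\eta(s_1-s_0)$, which lies between $\eta^{1/20}$ and $2\eta^{1/20}$. All states used are within $C\tau$ of $\omega_0$, so the singular values in (R3) and (R4) stay above $1/(2K)$.

We use a standard perturbation bound. If $M$ has rank $k$ and $k$th singular value $\sigma_k$, then
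$$\|P_k(M+E)-P_k(M)\|\le2\|E\|/\sigma_k.\tag{5}$$
Indeed, $\|(I-P_k(M+E))M\|\le2\|E\|$, and the two projectors have equal rank.

**The row space.** Let $\Gamma$ have as columns the vectors $\gamma$ that produce $g_{t-\ell+1},\dots,g_t$ in (1), divided by $\sqrt\ell$. Then
$$[g_{t-\ell+1},\dots,g_t]/\sqrt\ell=W_t^T\Gamma+O(\eta\ell).$$
The Azuma–Hoeffding inequality, applied to each entry, gives $\Gamma\Gamma^T\succeq I/(4K)$ except with probability $Ce^{-\ell/C}$. By (5) and a union bound,
$$\|Q_t-\Pi_t\|\le C\eta\ell\tag{6}$$
at all times used, except with probability $C\eta^{1/20}$.

**The correlation.** Let $\mathcal F_t$ be the history before the discriminator pass of iteration $t$. It determines whether (6) holds at time $t$. If (6) holds, then $Q_tW_{t+1}^T=O(\eta\ell)$, so the summand in (4) is $O(\ell)$. Averaging $Q_tg_{t+1}g_{t+1}^T$ over the next latent vector, and using (R2), gives
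$$Q_tW_{t+1}^T\Sigma(\omega_{t+1})W_{t+1}+O(\eta^2)=Q_t(W_t+\eta\Delta_t)^T\Sigma(\omega_t)W_t+O(\eta^2\ell).$$
Since the draws are independent,
$$\mathbb E[\xi_{t,j}\mid\mathcal F_t]=0,\qquad \mathbb E[\xi_{t,j}\Delta_t\mid\mathcal F_t]=\frac rn\big(\gamma_t(x_i)x_i^T-\gamma_t(x_j)x_j^T\big).$$
In particular, the fakes and all other records cancel. The conditional mean of each summand in (4) is therefore $M_{s,j}+O(\eta N)$, where
$$M_{s,j}=\Pi_s[x_i,x_j]\,[\gamma_s(x_i),-\gamma_s(x_j)]^T\,\Sigma(\omega_s)W_s.$$

Center each summand and multiply it by the indicator of (6). The resulting martingale differences have an average with mean square $O(\ell^2/N)=O(\eta^{1/4})$. By Chebyshev's inequality and a union bound, all $\hat M_{s,j}$ are within $C\eta^{1/10}$ of $M_{s,j}$, except with probability $C\eta^{1/20}$.

By (R3), $M_{s,j}$ has rank two, its second singular value is at least $1/C$, and its range is $\Pi_s\operatorname{span}(x_i,x_j)$. Let $R_{s,j}$ be the projector onto $(V_s+\operatorname{span}(x_i,x_j))^\perp$. By (5) and (6),
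$$Q_s-P_2(\hat M_{s,j})=R_{s,j}+O(\eta^{1/10}).\tag{7}$$

**The intersection.** Put $\bar A=(W_{s_1}-W_{s_0})/\tau$. Up to $O(\eta)$, this is an average of $\tau/\eta$ bounded matrices $\Delta_t$ with conditional means $A(\omega_0)+O(\tau)$. Chebyshev's inequality gives $\bar A=A(\omega_0)+O(\tau)$, except with probability $C\eta/\tau^3\le C\eta^{1/20}$.

Let $v\perp x_i$ be a unit vector, and let $\rho$ be the largest of the four norms $\|R_{s,j}v\|$. For each $s$, the vector $v$ is within $\rho$ of both spaces $V_s+\operatorname{span}(x_i,x_{i\pm1})$. Subtract the two approximations. By (R3), the coefficients of $x_{i\pm1}$ in them are $O(\rho)$. So there are vectors $u_s$ and scalars $\lambda_s$ with
$$v=W_s^Tu_s+\lambda_sx_i+O(\rho).\tag{8}$$
Subtracting (8) at $s_0$ from (8) at $s_1$ gives
$$W_{s_0}^T(u_{s_1}-u_{s_0})+\tau\bar A^Tu_{s_1}+(\lambda_{s_1}-\lambda_{s_0})x_i=O(\rho).$$
By (R4), $u_{s_1}=O(\rho/\tau)$. Then (8) gives $1=\operatorname{dist}(v,\mathbb Rx_i)=O(\rho/\tau)$, so $\rho\ge\tau/C$.

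The four $R_{s,j}$, placed side by side, therefore form a matrix with range $x_i^\perp$ and $(d-1)$th singular value at least $\tau/C$. By (5) and (7), the output of A2 is within angle $O(\eta^{1/10}/\tau)=O(\eta^{1/20})$ of $\mathbb Rx_i$.

Without (R4), form $\hat R$ from $I-Q_{s_0}$ and the two blocks with $s=s_0$. If the exact versions of these blocks map a vector $v$ to norm at most $\rho$, then (8) gives $v=\lambda_{s_0}\Pi_{s_0}x_i+O(\rho)$. So (5) recovers $\mathbb R\Pi_{s_0}x_i$ within $O(\eta^{1/10})$. Finally, $\Pi_{s_0}=\Pi_0+O(\eta\ell)$. □

For Leaky ReLU, regularity follows at every depth from a condition on the first layer alone. Call the list of the $m$ first-layer activation slopes at $x$ the *slope vector* of $x$.

**Proposition 7.** *Let $D$ be a fully connected Leaky ReLU network with $d\ge2m+1$. Let $G$ be fully connected with Leaky ReLU or tanh units, let both networks have biases, and let $z$ be uniform on a cube. Consider the pairs of a dataset and an initial state such that:*

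*(a) the slope vectors that $G(z)$ takes with positive probability span $\mathbb R^m$;*

*(b) for every $i$, the slope vectors of the records other than $x_i$ span $\mathbb R^m$, and those of $x_i$ and $x_{i+1}$ are not parallel.*

*Almost every such pair is $K$-regular for some finite $K$.*

*Proof.* (R1) follows from compactness. A *pattern* assigns a slope to every Leaky ReLU unit. With the pattern frozen, each pre-activation on a generated sample is its own bias plus a smooth function of $z$ and the other parameters. By the theorems of Sard and Fubini, for almost every $\omega_0$, zero is a regular value of each of these finitely many functions of $z$.

Cover each zero set in the cube by finitely many boxes on which one partial derivative stays away from zero. This shows that some pre-activation has modulus at most $\rho$ with probability $O(\rho)$, uniformly near $\omega_0$. So the patterns at nearby states $\omega,\omega'$ agree except with probability $O(\|\omega-\omega'\|)$. Where they agree, the integrands of $\Sigma$ and $A$ are Lipschitz. On the records, the patterns are locally constant for almost every $\omega_0$. This proves (R2).

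For a fixed pattern, $\nabla h$ is a polynomial in the later weights. When those weights all equal one, it is a positive multiple of the slope vector. So for almost all weights, patterns with independent slope vectors give independent vectors $\gamma$. By (a) and (b), $\Sigma$ is invertible, $\gamma(x_i)$ and $\gamma(x_{i+1})$ are independent, and $\{\gamma(x_j)\}_{j\ne i}$ spans $\mathbb R^m$. Condition (b) forces $m\ge2$, so $d\ge m+3$, and the last matrix in (R3) has independent columns almost everywhere.

For (R4), move the records $x_j$ with $j\ne i$ along $\ker W_0$. This fixes every $\gamma(x_j)$. Since those vectors span, $\Pi_0A^T$ ranges affinely over all matrices with columns in $\ker W_0$. That space has dimension at least $m+1$, and $\Pi_0x_i\ne0$ almost everywhere. Hence $\Pi_0[A^T,x_i]$ has independent columns almost everywhere, which gives (R4). □

**Remarks.** Errors of size $\eta^2$ correspond to $O(\log(C/\eta))$ bits in each revealed coordinate. In [1, Prop. 2], lowering the learning rate strengthens hardness. Over the longer runs considered here, it drives the attacker's error to zero.

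### 4.5 Privacy under a Wide First Layer

When $m\ge d$, the row space is generically all of $\mathbb R^d$ and both attacks fail. We show that no other attack has a guarantee like that of Prop. 5. The last step of the proof is a known argument for convergence of image measures [21].

**Proposition 8.** *Assume (H1) and (H2), and fix $T,b,r,f$. Let every hidden layer of $D$ have at least $d$ units, and let the last have at least $(d+1)bT$. Let all learning rates equal $\eta$. For any two datasets of the same size, the total variation distance between the views of the first $T$ iterations tends to zero as $\eta\to0$, even if the fakes are public.*

*Proof.* Condition on $\psi_0$ and on all draws, so that $\theta_0$ still has a density. The rest of the view is determined by the list $\Phi_\eta(\theta_0)$ of the $bT$ gradients, which is smooth in $(\eta,\theta_0)$. At $\eta=0$ it does not depend on the data:
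$$\Phi_0(\theta)=\big(\nabla_x\log D_\theta(y_q)\big)_{q\le bT},\qquad y_q=G_{\psi_0}(z_q).$$
The $y_q$ are almost surely distinct, because $G_{\psi_0}$ is almost surely a nonconstant analytic map.

We claim that the differential of $\Phi_0$ is onto at some $\theta$. Use $d$ parallel chains before the last hidden layer. The input of that layer is then an injective function of $x$, with injective differential, on a ball containing the $y_q$. By Prop. 1 and the chain rule, we can choose $(d+1)bT$ units of that layer whose values and gradients at the $y_q$ form a basis of $\mathbb R^{(d+1)bT}$.

The output weights therefore control the values and gradients of the logit $F(x)=h(Wx)$ at the $y_q$ linearly and surjectively. The map $(F,\nabla F)\mapsto\sigma(-F)\nabla F$ has surjective differential, which proves the claim. By analyticity, the differential of $\Phi_0$ is onto almost everywhere.

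Near each such point, append coordinates of $\theta$ to $\Phi_\eta$ so as to get a diffeomorphism on a fixed ball for all small $\eta$. Approximate the density of $\theta_0$ in $L^1$ by a finite sum of nonnegative continuous functions, each compactly supported in one such ball. For each summand, the change of variables formula and Scheffé's lemma show that its image converges in $L^1$ as $\eta\to0$. Dropping the appended coordinates cannot increase the distance.

So for either dataset, the law of $\Phi_\eta(\theta_0)$ converges in total variation to that of $\Phi_0(\theta_0)$. Dominated convergence removes the conditioning. □

**Remarks.** With two hidden layers, $m$ can be any number at least $d$. For two datasets whose records span different lines, no attack then succeeds on both with probability above $1/2+o(1)$. Prop. 8 marks the limit of Prop. 5, but it is not a practical defense, since little is learned in $T$ iterations as $\eta\to0$.

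## 5 Conclusion

A private discriminator with a narrow first layer leaks its training data through the gradients it returns to a public generator. Under the assumptions of Sec. 4.1, neither more private layers nor a smaller learning rate prevents exact reconstruction. In the last two regimes of Table 1, reconstruction takes only a constant factor longer than drawing every record once.

**Limitations.** Our results are theoretical and concern plain SGD, sampling with replacement, public indices and a fully connected first layer. A1 needs exact arithmetic, and its bound in the first row of Table 1 is polynomial only for constant $m$. A2 needs a very small learning rate, and Prop. 7 does not bound $K$ in terms of depth. We do not claim to break the particular fixed-point runs reported in [1], or its convolutional model.

**Future work.** The case $m=d-1$ is open. So is the question of whether oblivious sampling of the indices restores hardness.

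## References

[1] T. S. Nguyen, Y. Ren, G. Nie, N. Trieu. Achieving data reconstruction hardness and efficient computation in multiparty minimax training. *PoPETs* 2025(3), 44–60.

[2] S. Chen, A. Gollakota, A. Klivans, R. Meka. Hardness of noise-free learning for two-hidden-layer neural networks. *NeurIPS* 2022.

[3] L. Zhu, Z. Liu, S. Han. Deep leakage from gradients. *NeurIPS* 2019.

[4] Z. Wang, J. D. Lee, Q. Lei. Reconstructing training data from model gradient, provably. arXiv:2212.03714.

[5] D. I. Dimitrov, M. Baader, M. N. Müller, M. Vechev. SPEAR: Exact gradient inversion of batches in federated learning. *NeurIPS* 2024.

[6] K. Bouros, A. P. Liavas. Gradient inversion through linear and affine subspace constraints. arXiv:2611.13976.

[7] E. Tansley, R. Makhlouf, E. Massart, C. Cartis. Efficient techniques for data reconstruction, with finite-width recovery guarantees. arXiv:2605.06519.

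[8] B. Hitaj, G. Ateniese, F. Perez-Cruz. Deep models under the GAN: Information leakage from collaborative deep learning. *CCS* 2017.

[9] S. Milli, L. Schmidt, A. D. Dragan, M. Hardt. Model reconstruction from model explanations. arXiv:1807.05185.

[10] R. Shokri, M. Strobel, Y. Zick. On the privacy risks of model explanations. arXiv:1907.00164.

[11] A. Salem, A. Bhattacharya, M. Backes, M. Fritz, Y. Zhang. Updates-Leak: Data set inference and reconstruction attacks in online learning. *USENIX Security* 2020.

[12] D. Chen, T. Orekondy, M. Fritz. GS-WGAN: A gradient-sanitized approach for learning differentially private generators. *NeurIPS* 2020.

[13] M. Fornasier, K. Schnass, J. Vybíral. Learning functions of few arbitrary linear parameters in high dimensions. *Found. Comput. Math.* 12 (2012).

[14] N. Carlini et al. Stealing part of a production language model. *ICML* 2024.

[15] M. Finlayson, X. Ren, S. Swayamdipta. Logits of API-protected LLMs leak proprietary information. *COLM* 2024.

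[16] G. Liu, M. Zhang, C. Zhao, J. Wen. Recovering weights and activations in TEE-offloaded models: Checkpoint fitting and replay geometry. arXiv:2612.03695.

[17] G. Danezis. Statistical disclosure attacks. *IFIP SEC* 2003.

[18] A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8 (1999).

[19] A. Crăciun, D. Ghoshdastidar. Non-singularity of the gradient descent map for neural networks with piecewise analytic activations. arXiv:2510.24466.

[20] R. Kaas, J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica* 34 (1980).

[21] D. E. Aleksandrova, V. I. Bogachev, A. Yu. Pilipenko. On the convergence of induced measures in variation. *Sbornik: Mathematics* 190 (1999).
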